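\documentclass[3p,times,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\prev}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pw}{P1$^{\circ}$}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A characterization of iterated conditioning among payoff tables\\ under coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Most of the operations proposed for conditioning one conditional event on another lose some laws of elementary probability. Castronovo and Sanfilippo compared eight of them and found that only the one of Gilio and Sanfilippo has all the basic properties. We replace their list by a class of payoff tables. The values of the conjunction and of the iterated conditional are arbitrary real functions of the two truth values and of the four previsions involved; we ask that they be classical when neither conditional event is void and that nonnegative fair prices exist. We first show that, at assessments strictly inside the Fr\'echet-Hoeffding bounds, the compound prevision theorem determines the iterated conditional from the conjunction. Exactly two of the $3^{10}$ trivalent pairs in the class satisfy that theorem. Then we exhibit a second iterated conditional which has the four basic properties. Our main result concerns pairs in which the conjunction is nonnegative, or a false antecedent calls off the bet. For them the compound prevision theorem, Bayes' Rule with the expanded denominator, and one instance of the generalized law $B|A=AB|A$ force the operations of Gilio and Sanfilippo at every assessment strictly inside the bounds. No continuity and no algebraic laws of conjunction are assumed, and none of these four hypotheses can be dropped.
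\end{abstract}
\end{frontmatter}

\section{Introduction}
Conditionals can be nested, as in ``if the alarm rings when there is smoke, then it rings when there is a fire''. How to assign a degree of belief to such a sentence is an old question in probability, logic and artificial intelligence. The triviality results of Lewis \cite{Lewis76} show that the most natural requirements cannot all be kept.

In the subjective approach a simple conditional is a conditional event $A|H$, and its probability is the price of a bet which is called off when $H$ is false (\cite{deFi36}). To define an iterated conditional $(B|K)|(A|H)$ one has to say what a bet on it pays, in particular when $A|H$ or $B|K$ is void. In the trivalent logics of de Finetti \cite{deFi36}, Cooper \cite{Cooper68}, Calabrese \cite{Cala87} and Farrell \cite{Farrell79} the result is again a conditional event. The probabilistic behaviour of trivalent compounds is examined in \cite{ERS,GOPS24,GiSa23}. Another line of research, which includes McGee \cite{McGee89}, Jeffrey \cite{Jeffrey91} and Kaufmann \cite{Kauf09}, allows intermediate payoffs. Under coherence it was developed by Gilio and Sanfilippo \cite{GiSa14} (see also \cite{FGGS22,GiSa21,SPOG18}). They obtain an iterated conditioning $|_{gs}$ from a conjunction $\wedge_{gs}$ by the formula
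\begin{equation}\label{EQ:INTRO}
(B|K)|(A|H)=(A|H)\wedge(B|K)+\mu\,(\no A|H),\qquad \mu=\prev[(B|K)|(A|H)].
\end{equation}

Castronovo and Sanfilippo \cite{CaSa24} tested eight operations: three trivalent ones, the four which (\ref{EQ:INTRO}) produces from well-known trivalent conjunctions, and $|_{gs}$. Their criteria were four basic properties, P1--P4, and two versions of Bayes' Rule, and only $|_{gs}$ met them all. In \cite{CaSa23,CaSa25} they studied a family of conjunctions $\wedge_{a,b}$ with two parameters, in which $\wedge_{gs}$ again stands out. A further classical inference rule is extended to $|_{gs}$ in \cite{CPS26}. These comparisons concern operations of a prescribed form. They leave open whether (\ref{EQ:INTRO}) is necessary, and whether an operation of a different form could do equally well.

We answer both questions for operations given by payoff tables. The payoffs may depend in any way on the truth values and the probabilities of $A|H$ and $B|K$, and on the previsions of the compounds. We require that they be the usual ones when $HK$ is true and that nonnegative fair prices exist. The class contains all the operations of \cite{CaSa24}. Call an assessment \emph{interior} if the prevision of the conjunction is strictly inside the Fr\'echet-Hoeffding bounds and $\mu$ is its ratio to $P(A|H)$. Our results are the following.
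\begin{itemize}
\item The compound prevision theorem (P3) forces (\ref{EQ:INTRO}) at every interior assessment (Theorem~\ref{THM:P3}). Exactly two trivalent pairs in the class satisfy P3 (Theorem~\ref{THM:TRI}).
\item Suppose that the conjunction is nonnegative, or that a false antecedent calls off the bet. Then one instance of P1, property P3 and the second version of Bayes' Rule force $\wedge_{gs}$ and $|_{gs}$ at every interior assessment (Theorem~\ref{THM:MAIN}). This is our main result. Theorem~\ref{THM:ALONE} is a version of it in which no conjunction occurs.
\item Properties P1--P4 alone do not single out $|_{gs}$, because an operation $|_{\min}$ built on the minimum also has them (Theorem~\ref{THM:EX}). Under P3, and for probabilities in $(0,1)$, we characterize P4 when the conjunction is a conditional random quantity with values in $[0,1]$ (Theorem~\ref{THM:P4}). For a narrower class of conjunctions, which still contains the five used in \cite{CaSa24}, P1--P4 and the first version of Bayes' Rule leave exactly $|_{gs}$ and $|_{\min}$ at interior assessments (Theorem~\ref{THM:TWO}).
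\end{itemize}

Some of the ingredients come from elsewhere. The payoffs of $\wedge_{gs}$ have been justified within theories whose compounds obey Boolean laws (\cite{McGee89,Jeffrey91}, see also \cite{Cant22}), and the end of the proof of Lemma~\ref{LEM:HK} is an additivity argument in that tradition. Here additivity and commutativity are not available and have to be deduced. Lemma~\ref{LEM:TEST} is an elementary finite form of Osband's principle for identification functions \cite{DFZ}. The proof of Lemma~\ref{LEM:PRICES} begins with the familiar argument by which two compatible conditional distributions determine a joint one \cite{ArPr89}.

We proceed as follows. Section~\ref{SEC:PRE} introduces payoff tables and the basic properties. Section~\ref{SEC:P3} deals with P3 and Section~\ref{SEC:P4} with P4. In Section~\ref{SEC:BAYES} we prove the characterization of $|_{gs}$ and show that its hypotheses are needed. Section~\ref{SEC:CONC} contains a summary and some open questions. Two proofs are postponed to \ref{SEC:APP}.

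\section{Preliminary notions and basic properties}\label{SEC:PRE}
In this section we fix the notation, define the class of operations, and state the properties to be studied.

\subsection{Conditional events, constituents and coherence}
An event and its indicator are denoted by the same letter. Unless otherwise stated, $A,B,H,K$ are logically independent. Given $x=P(A|H)$ and $y=P(B|K)$, we identify $A|H$ and $B|K$ with their indicators
\[
X=AH+x\no H,\qquad Y=BK+y\no K .
\]
There are nine constituents $C_{ij}$, where $i,j\in\{T,F,V\}$ are the truth values (true, false, void) of $A|H$ and $B|K$. For instance, $C_{TV}=AH\no K$ and $C_{VV}=\no H\,\no K$. Four constituents are contained in $HK$.

A bet with stake $s$ on a quantity $W$ with prevision $w$ has gain $s(W-w)$. It is \emph{called off} on a constituent if there $W=w$ whatever $w$ is, the other previsions being fixed. An assessment on a finite family is \emph{coherent} if, for every nonempty subfamily and all stakes, the total gain is neither always positive nor always negative on the constituents where some bet of the subfamily is not called off.

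We denote the Fr\'echet-Hoeffding bounds by $z'=\max\{x+y-1,0\}$ and $z''=\min\{x,y\}$, and we set
\[
[\mu',\mu'']=[z'/x,\,z''/x]\ \text{ if }x>0,\qquad [\mu',\mu'']=[0,1]\ \text{ if }x=0 .
\]
The set of coherent assessments on $\{A,B,AB,B|A\}$ is (see, e.g., \cite[Section 2]{CaSa24})
\[
\Pi=\{(x,y,z,\mu):\ (x,y)\in[0,1]^2,\ \mu\in[\mu',\mu''],\ z=x\mu\}.
\]
A triple $(x,y,z)$ is \emph{interior} if $0<x,y<1$ and $z'<z<z''$. In this case we also call the assessment $(x,y,z,z/x)$ interior. The set $\Pi$ is the closure of the set of interior assessments. For the points with $x=0$, note that if $0<y,\mu<1$ then $(x,y,x\mu)$ is interior for all small $x>0$.

\subsection{Payoff tables and fair prices}
Consider eighteen arbitrary real functions $c_{ij}(x,y,z)$ and $e_{ij}(x,y,z,\mu)$, defined for $x,y\in[0,1]$ and $z,\mu\geq0$. We use them to define, for any two conditional events, the conjunction $(A|H)\wedge(B|K)$ and the iterated conditional $(B|K)|(A|H)$ as the random quantities
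\[
Z=Z(x,y,z)=\sum_{i,j}c_{ij}(x,y,z)\,C_{ij},\qquad I=I(x,y,z,\mu)=\sum_{i,j}e_{ij}(x,y,z,\mu)\,C_{ij}.
\]
Here $z$ is the prevision assessed for $Z$ and $\mu$ is the one assessed for $I$. An assessment on an iterated conditional is always understood to include the associated conjunction. We set $\F=\{X,Y,Z,I\}$.

A probability distribution $\lambda$ on the constituents is \emph{regular} if each of $AHK$, $\no AHK$, $BHK$, $\no BHK$ has positive probability. Regularity is preserved when the two conditional events are exchanged or negated. For $0<x,y<1$ we denote by $\Lambda(x,y)$ the convex set of regular distributions with $\E_\lambda X=x$ and $\E_\lambda Y=y$, that is, with $\lambda(A|H)=x$ and $\lambda(B|K)=y$. Given $\lambda\in\Lambda(x,y)$, we say that $z$ is a \emph{fair price} if $\E_\lambda Z(x,y,z)=z$, and that $(z,\mu)$ are fair prices if in addition $\E_\lambda I(x,y,z,\mu)=\mu$.

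\begin{definition}\label{DEF:PAIR}
A \emph{pair} $(\wedge,|)$ is a system of functions $c_{ij},e_{ij}$ such that:
\begin{itemize}
\item[(a)] when $HK$ is true, $Z=AB$ and $I=AB+\mu\no A$;
\item[(b)] every regular distribution has a fair price $z$, and each such $z$ can be completed to fair prices $(z,\mu)$.
\end{itemize}
The pair is \emph{proper} if $Z\geq0$ for all arguments, or if $I=\mu$ on $\no AH$ for all arguments.
\end{definition}

Condition (a) says that the operations extend the usual ones, and (b) says that an agent who has a regular distribution is able to price the compounds. The functions need not be continuous or measurable, and fair prices need not be unique.

If $W\geq0$ does not depend on its own price and $\lambda(L)>0$, the conditional random quantity $W|L$ has the fair price $\E_\lambda(W|L)$. Moreover, if
\begin{equation}\label{EQ:STRUCT}
I=Z+\mu(1-X)
\end{equation}
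and $z$ is fair, then $(z,z/x)$ are fair. It follows that the eight operations of \cite{CaSa24}, each with its conjunction, are proper pairs. In particular $(\wedge_{gs},|_{gs})$ is given by
\[
Z_{gs}=\begin{cases}XY,&\text{if $H\vee K$ is true},\\ z,&\text{if $\no H\,\no K$ is true},\end{cases}
\qquad I_{gs}=Z_{gs}+\mu(1-X).
\]

For $0<x,y<1$ and $\zeta\in[z',z'']$, let $\pi_\zeta\in\Lambda(x,y)$ be the distribution concentrated on $HK$ which gives $AB$, $A\no B$, $\no AB$, $\no A\,\no B$ the probabilities $\zeta$, $x-\zeta$, $y-\zeta$, $1-x-y+\zeta$. By (a), its only fair prices are $(\zeta,\zeta/x)$.

\subsection{The basic properties and Bayes' Rule}
The following properties are those of \cite{CaSa24}. The relations are required for all coherent assessments.
\begin{itemize}
\item[P1.] $(B|K)|(A|H)=[(A|H)\wedge(B|K)]|(A|H)$.
\item[P2.] $Z\leq I$ and $z\leq\mu$.
\item[P3.] $z=x\mu$.
\item[P4.] The coherent extensions of $(x,y)$ to $I$ are exactly the values $\mu\in[\mu',\mu'']$.
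\item[B1.] If $x>0$, then $\prev(Y|X)=\prev(X|Y)\,y/x$.
\item[B2.] If $x>0$, then, writing $\no Y=\no B|K$, the denominator below is not zero and
\[
\prev(Y|X)=\frac{\prev(X|Y)\,y}{\prev(X|Y)\,y+\prev(X|\no Y)\,(1-y)} .
\]
\end{itemize}
All six hold for $(\wedge_{gs},|_{gs})$; see \cite[Section 6]{CaSa24}.

In general $Z$ is not a conditional event, so the right side of P1 requires an extension of the iterated conditioning to other random quantities. As a hypothesis we will only use the following instance of P1, in which $Z$ is the indicator of a conditional event and no extension is needed.
\begin{itemize}
\item[\Pw.] Let $K=H$ and $P(AB|H)>0$. If the random quantity $(A|H)\wedge(B|H)$ coincides with $AB|H$, then $(B|H)|(A|H)$ and $(AB|H)|(A|H)$ have the same prevision.
\end{itemize}
Property \Pw{} does not assert that $(A|H)\wedge(B|H)$ ever coincides with $AB|H$.

\begin{remark}\label{REM:FAIR}
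Suppose that several compounds are assessed by fair prices for one distribution, which is regular for each of them. Then every gain has mean zero and every bet has a positive probability of not being called off, so the assessment is coherent. We say that \Pw, P3, B1 or B2 holds \emph{at fair prices} if it holds for all assessments of this kind. Each of these properties implies its version at fair prices.
\end{remark}

\subsection{Two geometrical lemmas}
\begin{lemma}\label{LEM:CLASSICAL}
For every pair, each assessment in $\Pi$ is coherent on $\F$.
\end{lemma}
\begin{proof}
On $HK$ the four bets have the same gains as those on $A,B,AB,B|A$, and are called off in the same cases. Thus, for any subfamily and any stakes, the values of the gain which have to be considered include the classical ones. Among the latter, one is nonnegative and one is nonpositive.
\end{proof}

The next lemma turns identities between prices into identities between payoffs.

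\begin{lemma}\label{LEM:TEST}
Fix a pair and an interior triple $(x,y,z)$. Let $R$ be a real function on the constituents which vanishes on $HK$. If $\E_\lambda R=0$ for every $\lambda\in\Lambda(x,y)$ for which $z$ is fair, then $R=0$.
\end{lemma}
\begin{proof}
On $HK$ the vector $(X,Y,Z)$ takes the values $(1,1,1)$, $(1,0,0)$, $(0,1,0)$, $(0,0,0)$, and $M=(x,y,z)$ lies in the interior of their convex hull. Let $C$ be any other constituent and $Q$ the value of the vector on $C$. For small $\varepsilon>0$ we have $M=\varepsilon Q+(1-\varepsilon)M'$, with $M'$ in the same interior. Hence $M=\E_\lambda(X,Y,Z)$ for a distribution $\lambda$ which is positive on the four constituents in $HK$, equals $\varepsilon$ on $C$, and is zero elsewhere. Then $\lambda\in\Lambda(x,y)$ and $z$ is fair, so $0=\E_\lambda R=\varepsilon R(C)$.
\end{proof}

\section{The compound prevision theorem and the structure of iterated conditionals}\label{SEC:P3}
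In \cite{CaSa24} formula (\ref{EQ:STRUCT}) is used to construct operations which satisfy P3. In this section we show that at interior assessments there is no other way, and we apply this fact to trivalent logics.

\subsection{Property P3}
\begin{theorem}\label{THM:P3}
If a pair satisfies P3 at fair prices, then (\ref{EQ:STRUCT}) holds on all nine constituents at every interior assessment. Conversely, if (\ref{EQ:STRUCT}) holds for all arguments, then the pair satisfies P2 and P3.
\end{theorem}
\begin{proof}
Let $(x,y,z,\mu)$ be interior and set $R=I-Z-\mu(1-X)$, which vanishes on $HK$. Let $z$ be fair for $\lambda\in\Lambda(x,y)$. By (b) it can be completed to fair prices, and by P3 the second price is $z/x=\mu$. Thus $\E_\lambda R=\mu-z-\mu(1-x)=0$, and Lemma~\ref{LEM:TEST} gives $R=0$.

The converse is the observation made in \cite{GiSa14,CaSa24}. By (\ref{EQ:STRUCT}), the gain $(I-\mu)-(Z-z)+\mu(X-x)$ equals $z-x\mu$ on every constituent, so coherence gives P3. Property P2 follows from $\mu\geq0$.
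\end{proof}

\subsection{The trivalent pairs}
We call a pair \emph{trivalent} if each $c_{ij}$ is one of the functions $1,0,z$ and each $e_{ij}$ is one of $1,0,\mu$. Condition (a) leaves five free entries in each table and (b) always holds, so there are $3^{10}$ trivalent pairs. Three of them are shown in \cite{CaSa24} to violate P3.

\begin{theorem}\label{THM:TRI}
Exactly two trivalent pairs satisfy P3. They are
\[
(A|H)\wedge(B|K)=AE|H,\qquad (B|K)|(A|H)=E|AH,\qquad\text{with } E=BK\ \text{ or }\ E=B\vee\no K .
\]
Both satisfy P1 and P2. Neither satisfies P4 or B1.
\end{theorem}
\begin{proof}
Assume P3. By Theorem~\ref{THM:P3}, on each constituent $I=Z+\mu(1-X)$, where $Z\in\{1,0,x\mu\}$ and $I\in\{1,0,\mu\}$. As $(x,\mu)$ ranges over an open set, this is an identity of polynomials. On $C_{TV}$ it reads $I=Z$, so both are $0$ or both are $1$. On $C_{FV}$ it reads $I=Z+\mu$, so $Z=0$ and $I=\mu$. On $\no H$ it reads $I=Z+\mu-x\mu$, so $Z=z$ and $I=\mu$. These are the two stated pairs. They satisfy P3 because $P(AE|H)=P(E|AH)P(A|H)$.

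Property P2 is immediate from the values just listed and from $z=x\mu\leq\mu$. If the consequent is $AE|H$, the iterated conditional is $AEH|AH$ or $(AE\vee\no H)|AH$. Both equal $E|AH$, which gives P1.

Finally, let $P(H)=1$ and let $A,B,K$ be stochastically independent, with $P(K)=\frac12$ and $x=\frac34$. For $E=BK$ and $y=\frac34$ we get $\mu=\frac38<\frac23=\mu'$. For $E=B\vee\no K$ and $y=\frac14$ we get $\mu=\frac58>\frac13=\mu''$. In both cases $\prev(X|Y)=x$, so B1 would give $\mu=y$, which is false.
\end{proof}

\section{Lower and upper bounds for iterated conditionals}\label{SEC:P4}
In this section we give a criterion for P4. Then we introduce two operations, different from $|_{gs}$, which satisfy it.

\subsection{Property P4}
We call a conjunction \emph{ordinary} if, for all $0<x,y<1$, each function $c_{ij}(x,y,\cdot)$ is either a constant in $[0,1]$ or the identity. This means that $Z$ is a conditional random quantity $W|L$ with values in $[0,1]$, where both $W$ and $L$ may depend on $(x,y)$. The trivalent conjunctions and $\wedge_{gs}$ are ordinary. So are the conjunctions $\wedge_{a,b}$, whose coherent extensions are computed in \cite{CaSa23}.

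\begin{theorem}\label{THM:P4}
Let a pair with an ordinary conjunction satisfy P3, and let $0<x,y<1$. Then P4 holds at $(x,y)$ if and only if the following two conditions are satisfied:
\begin{itemize}
\item[(U)] there is $s\in[0,1]$ such that $sx+(1-s)y=z''$ and $Z(x,y,z'')\leq sX+(1-s)Y$;
\item[(L)] if $x+y>1$, then $Z(x,y,z')\geq X+Y-1$.
\end{itemize}
\end{theorem}
\begin{proof}
See \ref{APP:P4}.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Constituent & $x+y\leq1$ & $x+y>1$\\ \hline
$C_{TV}$ & $[0,1]$ or called off & $[y,1]$\\
$C_{FV}$ & $0$ & $0$\\
$C_{VT}$ & $[0,x]$ or called off & $x$\\
$C_{VF}$ & $[0,x]$ or called off & $[0,x]$ or called off\\
$C_{VV}$ & $[0,x]$ or called off & $[x+y-1,x]$ or called off
\end{tabular}
\caption{The payoffs of an ordinary conjunction allowed by (U) and (L) when $0<x<y<1$. The five entries can be chosen independently. The case $y<x$ is symmetric.}
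\label{TAB:P4}
\end{table}

\begin{remark}[Property P4]
For $x<y$ condition (U) forces $s=1$, and the criterion becomes Table~\ref{TAB:P4}. By the row $C_{VT}$, an ordinary conjunction in a pair with P3 and P4 takes every value in $(0,1)$ as the assessment varies. Hence no fixed finite set of payoffs suffices, even if the table is allowed to change with $(x,y)$. In particular we recover the failure of P4 for the operations $|_K,|_L,|_B,|_S$ of \cite{CaSa24}.
\end{remark}

\subsection{The iterated conditionals based on the minimum and on the product}
We define the proper pairs $(\wedge_{\min},|_{\min})$ and $(\wedge_\times,|_\times)$ by (\ref{EQ:STRUCT}), with $Z=\min\{X,Y\}$ and $Z=XY$, respectively. The same formulas are used when the consequent is any random quantity with values in $[0,1]$. These conjunctions are Zadeh's intersection and product of fuzzy events, applied to the two indicators; the product also underlies his conditional probability \cite{Zadeh68}. They differ from $\wedge_{gs}$ only on $C_{VV}$, where the bet is not called off.

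\begin{theorem}\label{THM:EX}
The pair $(\wedge_{\min},|_{\min})$ satisfies P1--P4 and B1, but not B2. The pair $(\wedge_\times,|_\times)$ satisfies P2--P4, B1 and B2, but not \Pw.
\end{theorem}
\begin{proof}
Both pairs satisfy P2 and P3 by Theorem~\ref{THM:P3}. They satisfy B1 because $X\wedge Y$ and $Y\wedge X$ are the same random quantity. On every constituent $X+Y-1\leq Z\leq\min\{X,Y\}$, so coherence requires $z\in[z',z'']$. If $x>0$, it follows that $\mu\in[\mu',\mu'']$. If $x=0$, the bet on $I$ pays $Y\in[0,1]$ on $AH$ and is called off elsewhere, so $\mu\in[0,1]$. Together with Lemma~\ref{LEM:CLASSICAL}, this proves P4.

For the minimum we have $\min\{X,Z\}=Z$. The two sides of P1 are therefore $Z+\mu(1-X)$ and $Z+\nu(1-X)$, where $\mu$ and $\nu$ are their previsions. Both bets are called off exactly where $X=0$, and their gains differ by $(\nu-\mu)X$. Hence coherence gives $\mu=\nu$, and P1 holds. For the product we have $XY+X\no Y=X$. By P3 the denominator in B2 is then $x$, so B2 follows from B1.

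Now let $H$ and $K$ coincide, with $P(H)=\frac12$, and let $A$ and $B$ be independent given $H$, with $x=y=\frac12$. For the minimum, all the conjunctions involved in B2 have fair price $\frac38$, so the two sides of B2 are $\frac34$ and $\frac12$. For the product, $Z=ABH+\frac14\no H=AB|H$ and $\prev[(B|H)|_\times(A|H)]=\frac12$. However, $(A|H)\wedge_\times(AB|H)=ABH+\frac18\no H$ has fair price $\frac3{16}$, so $\prev[(AB|H)|_\times(A|H)]=\frac38$.
\end{proof}

\begin{remark}
For $H=\Omega$ both operations coincide with $|_{gs}$, so they do not satisfy the Import-Export principle. By P4, $x=1$ implies $\mu=y$. Hence the generalized versions of Modus Ponens and of two-premise centering are p-valid for both. Thus B2 is the only test of \cite{CaSa24} which separates $|_{\min}$ from $|_{gs}$.
\end{remark}

\section{Bayes' Rule and the characterization of $|_{gs}$}\label{SEC:BAYES}
In this section we prove the main result. We first use Bayes' Rule to determine the payoffs on $H\vee K$. Then we treat the constituent $C_{VV}$, on which the operations of Theorem~\ref{THM:EX} differ from $|_{gs}$.

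\subsection{Bayes' Rule and the payoffs on $H\vee K$}
We write $X_1=A|H$, $X_0=\no A|H$, $Y_1=B|K$, $Y_0=\no B|K$, and we denote their probabilities by $x_1,x_0,y_1,y_0$.

\begin{lemma}\label{LEM:PRICES}
Let a pair satisfy P3 and B2 at fair prices, and let $\lambda\in\Lambda(x,y)$. For $a,b\in\{0,1\}$, the conjunctions $X_a\wedge Y_b$ and $Y_b\wedge X_a$ have a unique and common fair price $r_{ab}$. Setting $z=r_{11}$, we have
\begin{equation}\label{EQ:PRICES}
r_{11}=z,\qquad r_{10}=x-z,\qquad r_{01}=y-z,\qquad r_{00}=1-x-y+z .
\end{equation}
In particular $z\in[z',z'']$.
\end{lemma}
\begin{proof}
Choose any fair prices $r_{ab}$ for $X_a\wedge Y_b$ and $q_{ab}$ for $Y_b\wedge X_a$. By (b) and P3, they are completed by the fair prices $r_{ab}/x_a$ for $Y_b|X_a$ and $q_{ab}/y_b$ for $X_a|Y_b$. Then B2 gives
\[
\frac{r_{ab}}{x_a}=\frac{q_{ab}}{q_{a1}+q_{a0}},\qquad \frac{q_{ab}}{y_b}=\frac{r_{ab}}{r_{1b}+r_{0b}},
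\]
with positive denominators. Hence the row sums of the matrix $r$ are $x_a$ and the column sums of $q$ are $y_b$. As the entries were chosen independently, each of them is unique. Moreover, $q_{ab}=\alpha_ar_{ab}=\beta_br_{ab}$ for some positive $\alpha_a,\beta_b$. It remains to prove that $q=r$, which yields (\ref{EQ:PRICES}).

If a row of $r$ has two nonzero entries, then $\beta_0=\beta_1$. Since the entries of each matrix add up to $1$, we get $q=r$. Otherwise each row of $r$ has one nonzero entry and no column vanishes. Thus, for every $\lambda\in\Lambda(x,y)$,
\begin{equation}\label{EQ:ALT}
q=r,\quad\text{or}\quad r\text{ is diagonal},\quad\text{or}\quad r\text{ is antidiagonal}.
\end{equation}
Suppose that $q\neq r$. After replacing $B$ by $\no B$ if necessary, both matrices are diagonal, with $r_{11}=x$, $q_{11}=y$ and $x\neq y$. After exchanging the two conditional events if necessary, $x>y$. Let $\lambda^*=\frac12(\lambda+\pi_y)$, with matrix of fair prices $r^*$. The price $0$ is fair for $X_0\wedge Y_1$ under both $\lambda$ and $\pi_y$, so $r^*_{01}=0$. By (\ref{EQ:ALT}) applied to $\lambda^*$, either $r^*_{11}=y$ or $r^*_{11}=x$.

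For a fixed price, fairness is a linear condition on the distribution. If $r^*_{11}=y$, then $y$ is fair for $X_1\wedge Y_1$ under $\lambda^*$ and $\pi_y$, and hence under $\lambda$. If $r^*_{11}=x$, then $x$ is fair under $\lambda^*$ and $\lambda$, and hence under $\pi_y$. Both conclusions contradict uniqueness.
\end{proof}

\begin{lemma}\label{LEM:HK}
Let a proper pair satisfy P3 and B2 at fair prices. Then $Z(x,y,z)=XY$ on $H\vee K$ for every interior triple $(x,y,z)$.
\end{lemma}
\begin{proof}
Let $Z_{ab}$ and $\widetilde Z_{ab}$ be the random quantities $X_a\wedge Y_b$ and $Y_b\wedge X_a$ at the prices (\ref{EQ:PRICES}). They depend only on $(x,y,z)$, and the triples at which they are evaluated are interior. By Lemma~\ref{LEM:PRICES}, both have mean $r_{ab}$ under every $\lambda\in\Lambda(x,y)$ for which $z$ is fair. The identities
\begin{equation}\label{EQ:ADD}
Z_{ab}=\widetilde Z_{ab},\qquad Z_{a1}+Z_{a0}=X_a,\qquad Z_{1b}+Z_{0b}=Y_b
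\end{equation}
therefore hold in the mean for all such $\lambda$. They hold on $HK$ by (a). By Lemma~\ref{LEM:TEST} they hold on every constituent.

We claim that, at an interior triple, a conjunction is $0$ where its first member is false. If the conjunction is nonnegative, this follows from the second identity in (\ref{EQ:ADD}). In the other case of properness, Theorem~\ref{THM:P3} gives $\mu=I=Z+\mu$ on $\no AH$. This proves the claim. By the first identity in (\ref{EQ:ADD}), $Z_{ab}=0$ wherever $X_a=0$ or $Y_b=0$.

Where $X=1$ we now have $Z_{01}=0$, and hence $Z_{11}=Y$. Where $Y=1$ we have $Z_{10}=0$, and hence $Z_{11}=X$. These cases, together with $X=0$ and $Y=0$, cover $H\vee K$.
\end{proof}

\subsection{Property P1 and the payoff on $\no H\,\no K$}
In this subsection all triples satisfy $0<x,y<1$ and $z\in[z',z'']$. We call $(x,y,z)$ \emph{neutral} if $c_{VV}(x,y,z)=z$. Let $\delta$ be the unit mass on $C_{VV}$. For $\zeta\in[z',z'']$ and $t\geq0$ we set
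\[
\lambda_{\zeta,t}=\frac{\pi_\zeta+t\delta}{1+t}\in\Lambda(x,y).
\]
By (a), writing $h(z)=c_{VV}(x,y,z)-z$,
\begin{equation}\label{EQ:FAIRVV}
z\text{ is fair for }\lambda_{\zeta,t}\iff z-t\,h(z)=\zeta .
\end{equation}
In particular, $(x,y,z)$ is neutral if and only if $z$ is fair for $\lambda_{z,1}$.

\begin{lemma}\label{LEM:MERGE}
Let a pair satisfy \Pw{} and P3 at fair prices. If $(x,y,z)$ is neutral and $z>0$, then $(x,z,z)$ is neutral.
\end{lemma}
\begin{proof}
Take $K=H$ and the distribution $\lambda_{z,1}$. Then $(z,z/x)$ are fair prices and $P(AB|H)=z$, so that $Z=ABH+z\no H=AB|H$. The conditional events $A|H$ and $AB|H$ have probabilities $x$ and $z$. The distribution induced on their constituents is again $\lambda_{z,1}$, now formed with $(x,z)$ in place of $(x,y)$. Let $(\tilde z,\tilde\mu)$ be fair prices for it. By \Pw{} we have $\tilde\mu=z/x$, and then P3 gives $\tilde z=z$. Hence $(x,z,z)$ is neutral.
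\end{proof}

\begin{lemma}\label{LEM:VV}
Let a pair satisfy \Pw, P3 and B2 at fair prices. Then every triple with $0<x,y<1$ and $z\in[z',z'']$ is neutral.
\end{lemma}
\begin{proof}
We represent $(x,y,z)$ by the cycle
\[
\langle a,b,c,d\rangle=\langle z,\ x-z,\ 1-x-y+z,\ y-z\rangle,
\]
which lists the probabilities of $AB$, $A\no B$, $\no A\,\no B$, $\no AB$ under $\pi_z$. The entries are nonnegative and add up to $1$, and no two adjacent entries are zero. We use three rules.
\begin{itemize}
\item[(R1)] \emph{Rotations and reflections of a neutral cycle are neutral.} By Lemma~\ref{LEM:PRICES}, applied to $\lambda_{z,1}$, neutrality is preserved when $B$ is negated and when the two conditional events are exchanged. These operations give $\langle b,a,d,c\rangle$ and $\langle a,d,c,b\rangle$, and they generate all rotations and reflections.
\item[(R2)] \emph{If $\langle a,b,c,d\rangle$ is neutral and $a>0$, then $\langle a,b,c+d,0\rangle$ is neutral.} This is Lemma~\ref{LEM:MERGE}.
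\item[(R3)] \emph{If $(x,y,z_1)$ and $(x,y,z_2)$ are neutral and $z_1<z<z_2$, then $(x,y,z)$ is neutral.} Otherwise put $\zeta=z_1$ if $h(z)>0$ and $\zeta=z_2$ if $h(z)<0$, and let $t=(z-\zeta)/h(z)>0$. By (\ref{EQ:FAIRVV}), both $z$ and $\zeta$ are fair for $\lambda_{\zeta,t}$, against Lemma~\ref{LEM:PRICES}.
\end{itemize}

\emph{Step 1.} Let $\langle a,b,c,0\rangle$ be neutral, with $a,b,c>0$. By (R1), $\langle c,b,a,0\rangle$ and $\langle b,a,0,c\rangle$ are neutral. By (R2), so is $\langle b,a,c,0\rangle$. Hence $a,b,c$ can be permuted freely.

\emph{Step 2.} Let $0<s<\frac12$, $x=2s$ and $y=\frac12$. The distribution $\lambda_{s,1}$ does not change when $B$ is negated. Hence $r_{11}=r_{10}$, and both equal $s$ by (\ref{EQ:PRICES}). Thus $\langle s,s,\frac12-s,\frac12-s\rangle$ is neutral and, by (R2), so is $\langle s,s,1-2s,0\rangle$.

\emph{Step 3.} From the last cycle, Step 1 and a rotation give the neutral cycle $\langle0,s,1-2s,s\rangle$, which is the triple $(s,s,0)$. From the same cycle a reflection gives $\langle s,0,1-2s,s\rangle$, and (R2) then gives $\langle s,0,1-s,0\rangle$, which is the triple $(s,s,s)$. By (R3),
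\[
\langle z,\ s-z,\ 1-2s+z,\ s-z\rangle\ \text{ is neutral whenever }0<s<\tfrac12\text{ and }0\leq z\leq s .
\]

\emph{Step 4.} Let $a\geq b\geq c>0$ and $a+b+c=1$, so that $b<\frac12$. Step 3, with $s=b$ and $z=b-c$, shows that $\langle b-c,c,a,c\rangle$ is neutral. A rotation gives $\langle a,c,b-c,c\rangle$, and (R2) gives $\langle a,c,b,0\rangle$. By Step 1 and (R1), every cycle with exactly one zero entry is neutral. A cycle with two zero entries is a rotation of some $\langle a,0,1-a,0\rangle$. It is neutral by (R2) applied to $\langle a,0,\frac{1-a}2,\frac{1-a}2\rangle$.

The cycles of $(x,y,z')$ and $(x,y,z'')$ have a zero entry, so they are neutral. Rule (R3) completes the proof.
\end{proof}

\subsection{The main result}
\begin{theorem}\label{THM:MAIN}
Let $(\wedge,|)$ be a proper pair which satisfies \Pw, P3 and B2. It is enough that they hold at fair prices. Then:
\begin{itemize}
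\item[(i)] at every interior assessment, on all nine constituents,
\[
(A|H)\wedge(B|K)=(A|H)\wedge_{gs}(B|K),\qquad (B|K)|(A|H)=(B|K)|_{gs}(A|H);
\]
\item[(ii)] for every regular distribution $\lambda$ the fair prices are unique and equal those of $(\wedge_{gs},|_{gs})$, namely $z=\E_\lambda(XY\,|\,H\vee K)$ and $\mu=z/x$;
\item[(iii)] if the functions $c_{ij},e_{ij}$ are continuous, the equalities in (i) hold at every assessment in $\Pi$, including those with $P(A|H)=0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The first equality holds on $H\vee K$ by Lemma~\ref{LEM:HK} and on $C_{VV}$ by Lemma~\ref{LEM:VV}. The second then follows from Theorem~\ref{THM:P3}.

(ii) By Lemma~\ref{LEM:PRICES}, applied to the two pairs, $\wedge$ and $\wedge_{gs}$ have unique fair prices $z$ and $z^*$, both in $[z',z'']$. If one of them is in $(z',z'')$, then by (i) it is fair for both conjunctions, so $z=z^*$. Suppose that they are different endpoints, and consider $\frac12(\lambda+\pi_z)$. Its fair price for $\wedge$ is $z$, while its fair price for $\wedge_{gs}$ lies strictly between $z$ and $z^*$. This contradicts the previous case. Finally, $\mu=z/x$ by P3.

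(iii) Both sides of the equalities are continuous, and $\Pi$ is the closure of the set of interior assessments.
\end{proof}

By Lemma~\ref{LEM:CLASSICAL}, P3 and P4, the set $\Pi$ consists precisely of the assessments which are coherent for $(\wedge_{gs},|_{gs})$. The theorem also has a version which concerns the iterated conditional alone.

\begin{theorem}\label{THM:ALONE}
Let $I=\sum_{i,j}e_{ij}(x,y,\mu)C_{ij}$, where the $e_{ij}$ are arbitrary real functions defined for $x,y\in[0,1]$ and $\mu\geq0$. Suppose that $I=B$ on $AHK$, that $I=\mu$ on $\no AH$, and that every regular distribution has a fair price $\mu$. Suppose also that, at fair prices, B2 holds and $\prev[(B|H)|(A|H)]=\prev[(AB|H)|(A|H)]$. Then $I=(B|K)|_{gs}(A|H)$ whenever $0<x,y<1$ and $\mu'<\mu<\mu''$.
\end{theorem}
\begin{proof}
Define $Z(x,y,z)=I(x,y,z/x)-\frac zx(1-X)$ for $x>0$, and $Z=XY$ for $x=0$. Then $Z=AB$ on $HK$. For $\lambda\in\Lambda(x,y)$ and $\mu=z/x$ we have $\E_\lambda Z-z=\E_\lambda I-\mu$. Thus $z$ is fair for $Z$ if and only if $z/x$ is fair for $I$, and we have obtained a proper pair. Rule B2 expresses every fair price of $Y|X$ through one fixed choice of fair prices of $X|Y$ and $X|\no Y$. Hence the fair price of $I$ is unique, and P3 holds at fair prices. The last hypothesis gives \Pw{} at fair prices, so Theorem~\ref{THM:MAIN} applies.
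\end{proof}

\begin{remark}[The hypotheses are needed]\label{REM:SHARP}
By Theorem~\ref{THM:EX}, neither B2 nor \Pw{} can be omitted from Theorem~\ref{THM:MAIN}, even if P2, P4 and B1 are added. To see that properness and P3 cannot be omitted, let $\varphi=z(x-z)(y-z)(1-x-y+z)$ for $z\in[z',z'']$, and $\varphi=0$ otherwise. Let $J=H\no K\vee\no HK$ and set
\[
Z^\dagger=Z_{gs}+(2x-1)(2y-1)\,\varphi\,J,\qquad I^\dagger=Z^\dagger(x,y,x\mu)+\mu(1-X).
\]
For a regular $\lambda$, denoting by $z^*$ the fair price of $Z_{gs}$, we have
\[
\E_\lambda Z^\dagger-z=\lambda(H\vee K)(z^*-z)+(2x-1)(2y-1)\,\varphi\,\lambda(J).
\]
The four factors of $\varphi$ are nonnegative on $[z',z'']$ and add up to $1$, so $|\partial\varphi/\partial z|\leq\frac16$ there. Hence the displayed function is continuous and strictly decreasing in $z$, and it has exactly one zero, which lies in $[z',z'']$. The fair price of $I^\dagger$ is this zero divided by $x$. The function is unchanged when the conditional events are exchanged, and it changes sign when $(B,y,z)$ is replaced by $(\no B,1-y,x-z)$. Therefore $I^\dagger$ satisfies B2 at fair prices. For $K=H$ we have $J=\emptyset$, and the fair prices are those of $(\wedge_{gs},|_{gs})$. Thus, at fair prices, the pair $(Z^\dagger,I^\dagger)$ satisfies \Pw, P3 and B2, and the proper pair $(Z_{gs},I^\dagger)$ satisfies \Pw{} and B2. However, $I^\dagger\neq I_{gs}$ at every interior assessment with $x,y\neq\frac12$.
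\end{remark}

\subsection{The first version of Bayes' Rule}
We finally ask what remains when B2 is replaced by B1. We call a conjunction \emph{numerical} if there are a fixed set $\mathcal V$ of constituents and a function $\tau:[0,1]^2\to[0,1]$, continuous on $(0,1)^2$, with the following property: for $0<x,y<1$, the bet on $Z$ is called off on $\mathcal V$ and pays $\tau(X,Y)$ elsewhere. The conjunctions $\wedge_{gs}$, $\wedge_{\min}$ and $\wedge_\times$ are numerical. So is every trivalent conjunction, because different constituents place $(X,Y)$ on different open faces of the square.

\begin{theorem}\label{THM:TWO}
Let a pair with a numerical conjunction satisfy \Pw, P3, P4 and B1. Then either it coincides with $(\wedge_{gs},|_{gs})$ at all interior assessments, or it coincides with $(\wedge_{\min},|_{\min})$ at all interior assessments. Both cases occur.
\end{theorem}
\begin{proof}
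See \ref{APP:TWO}.
\end{proof}

\section{Conclusions}\label{SEC:CONC}
We studied the properties considered in \cite{CaSa24} for all pairs in the sense of Definition~\ref{DEF:PAIR}. At interior assessments formula (\ref{EQ:INTRO}), which is a definition in \cite{GiSa14,CaSa24}, turned out to be a consequence of the compound prevision theorem. At the same assessments, we proved that $(\wedge_{gs},|_{gs})$ is the only proper pair which satisfies \Pw, P3 and B2. Thus the conclusion which Castronovo and Sanfilippo reached for eight operations extends to all proper pairs, provided that the second version of Bayes' Rule is counted among the requirements. Without it the conclusion fails, as $|_{\min}$ shows. Table~\ref{TAB:RECAP} compares the operations met in this paper. The failure of B2 in its first two columns follows from Theorem~\ref{THM:MAIN}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
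\hline
\rule{0pt}{1.1em}Property & $BK|AH$ & $(B\vee\no K)|AH$ & $|_\times$ & $|_{\min}$ & $|_{gs}$\\ \hline
P1 & $\checkmark$ & $\checkmark$ & & $\checkmark$ & $\checkmark$\\ \hline
P2 & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
P3 & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
P4 & & & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
B1 & & & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
B2 & & & $\checkmark$ & & $\checkmark$\\ \hline
\end{tabular}
\caption{Five iterated conditionals, each taken with its own conjunction. A mark indicates that the property holds and an empty cell that it fails.}
\label{TAB:RECAP}
\end{table}

Our results have two limits. For discontinuous tables we identify the fair prices for all regular distributions, but we do not identify the payoffs at the assessments in $\Pi$ which are not interior. Moreover, the payoffs were not allowed to depend on further quantities, such as $P(H)$ or $P(A|HK)$. It would be interesting to know which additional dependences preserve uniqueness, and whether Bayes' Rule also characterizes the iterated conditionals with conjoined antecedents introduced in \cite{GiSa21}.

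\appendix
\section{}\label{SEC:APP}
\subsection{Proof of Theorem \ref{THM:P4}}\label{APP:P4}
\begin{proof}
Let $L$ be the event on which the bet on $Z$ is not called off, so that $HK\subseteq L$. We write $Z'=Z(x,y,z')$ and $Z''=Z(x,y,z'')$.

\emph{Necessity.} Let $\lambda\in\Lambda(x,y)$ have fair price $z_\lambda$. By Remark~\ref{REM:FAIR}, P3 and P4, we have $z_\lambda\in[z',z'']$. Since $\E_\lambda Z(x,y,\zeta)-\zeta=\lambda(L)(z_\lambda-\zeta)$ for every $\zeta\geq0$, it follows that
\[
\E_\lambda Z''\leq z'',\qquad \E_\lambda Z'\geq z' .
\]
Any distribution with $\E X=x$ and $\E Y=y$ is a limit of its mixtures with $\pi_{z''}$, which are regular. So the two inequalities hold for all such distributions. They are equalities for $\pi_{z''}$ and $\pi_{z'}$, respectively.

By linear programming duality there are real numbers $s,t$ such that
\[
Z''\leq z''+s(X-x)+t(Y-y)
\]
on all constituents, with equality on the support of $\pi_{z''}$. This support contains $C_{FF}$ and $C_{TT}$. Equality on $C_{FF}$ gives $z''=sx+ty$, so the right side is $sX+tY$. Equality on $C_{TT}$ gives $s+t=1$. The inequalities on $C_{TF}$ and $C_{FT}$ give $s,t\geq0$. This is (U).

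In the same way, $Z'$ dominates an affine function of $(X,Y)$ which equals $Z'$ on the support of $\pi_{z'}$. If $x+y>1$, this support consists of $C_{TT},C_{TF},C_{FT}$, so the affine function is $X+Y-1$. This is (L).

\emph{Sufficiency.} By Lemma~\ref{LEM:CLASSICAL} and P3, it is enough to show that $(x,y,z)$ is incoherent when $z\notin[z',z'']$.

Let $z>z''$. Take the subfamily formed by $Z$, by $X$ if $s>0$, and by $Y$ if $s<1$. Put
\[
D=s(X-x)+(1-s)(Y-y),\qquad G=D-(Z-z).
\]
Condition (U) says that $D\geq Z''-z''$. On $L$ we have $Z=Z''$, so $G\geq z-z''>0$. Outside $L$ we have $Z=z$ and $Z''=z''$, so $G=D\geq0$. Consider a constituent outside $L$ on which some bet of the subfamily is not called off. It is not contained in $HK$, and $0<x,y<1$, so exactly one of the two terms of $D$ is nonzero. Hence $G>0$ there too, and the assessment is incoherent.

Let $0\leq z<z'$, so that $x+y>1$. Take the subfamily $\{X,Y,Z\}$, with $D=(X-x)+(Y-y)$ and $G=(Z-z)-D$. Condition (L) says that $D\leq Z'-z'$. On $L$ we get $G\geq z'-z>0$. Outside $L$ we get $G=-D\geq0$, and as before $D\neq0$ if $H\vee K$ is true. Hence this assessment is incoherent as well.
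\end{proof}

\subsection{Proof of Theorem \ref{THM:TWO}}\label{APP:TWO}
\begin{proof}
A numerical conjunction is ordinary, so Theorem~\ref{THM:P4} applies. Given $x\in(0,1)$, choose $y\in(0,1)$ with $y>\max\{x,1-x\}$. Table~\ref{TAB:P4} shows that $C_{VT}\notin\mathcal V$ and $\tau(x,1)=x$. Given $y\in(0,1)$, choose $x\in(0,y)$. The table shows that $C_{FV}\notin\mathcal V$ and $\tau(0,y)=0$. Conditions (U) and (L) are symmetric in the two conditional events, so the same holds for $C_{TV}$ and $C_{VF}$. Thus $Z=XY$ on $H\vee K$ whenever $0<x,y<1$. If $C_{VV}\in\mathcal V$, then $Z=Z_{gs}$.

Suppose that $C_{VV}\notin\mathcal V$. By (U), (L) and $\tau\geq0$, we have $z'\leq\tau(x,y)\leq z''$ on $(0,1)^2$. Under $\lambda_{\zeta,1}$ the fair prices of $X\wedge Y$ and $Y\wedge X$ are $\frac12(\zeta+\tau(x,y))$ and $\frac12(\zeta+\tau(y,x))$. They are equal by P3 and B1, so $\tau$ is symmetric on $(0,1)^2$.

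Fix $0<d<x<1$. By the bounds just obtained, $\tau(x,y)$ tends to $0$ as $y\to0$ and to $x$ as $y\to1$. By continuity, $\tau(x,y)=d$ for some $y\in(0,1)$. Then $(x,y,d)$ is neutral, and Lemma~\ref{LEM:MERGE} gives $\tau(x,d)=d$. By symmetry and continuity, $\tau(x,y)=\min\{x,y\}$ on $(0,1)^2$. Hence $Z=\min\{X,Y\}$.

In both cases Theorem~\ref{THM:P3} identifies the iterated conditional at interior assessments. The first case occurs by \cite[Section 6]{CaSa24}, and the second by Theorem~\ref{THM:EX}.
\end{proof}

\end{document}
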